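# Is Every Fair Model Spanned by Fair Hypotheses?

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed fair learning framework of Hu, Liu, Wang and Lan draws random hypotheses, lets a third party discard those correlated with a private demographic feature, and learns in the span of the rest. It rests on the fact that a model spanned by fair hypotheses is fair. We ask whether the converse holds, since this decides whether screening costs accuracy that fairness itself does not.

We study ridge functions and neurons on bounded data. Fair ridge functions approximate every continuous fair model, unless a nonconstant nonnegative polynomial divides all moment differences of the two groups. They miss at most finitely many dimensions, and for smooth densities we compute the exact number. Fair SiLU neurons reach the same models on every population. Fair logistic, tanh, softplus and GELU neurons miss nothing under explicit generic conditions, whereas fair ReLU neurons and Fourier features can miss infinitely many dimensions. Screening neurons in pairs removes all these obstructions and can shrink the coefficients exponentially.

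## I. Introduction

A fair learner usually needs to know each individual's demographic group, and privacy rules often withhold that information. Hu et al. [1] address this conflict by separating fairness from learning. A data center generates random hypotheses, and a third party holding the demographic data reports which of them have small covariance with it. The center then fits a linear combination of the accepted hypotheses. Because covariance is linear, the combination also has small covariance [1, Lemma 3].

However, a fair model may be a combination of unfair parts whose biases cancel, and the third party rejects every such part. Can the accepted hypotheses rebuild the model anyway? For the linear and kernel hypotheses used in [1] they can, since those classes are vector spaces. But the framework admits any parametric class, and the standard nonlinear choice is a random neuron [2]. To our knowledge, the question has not been asked for such classes.

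We first find the limit that no activation function can exceed. The models spanned by all fair ridge functions are governed by one polynomial, the greatest common divisor of the groups' moment differences. Nothing is lost if this polynomial has no nonconstant nonnegative factor. This covers every population whose groups have different means. Otherwise a few dimensions can be lost, and they can contain the entire label.

We then ask which activations attain this limit. SiLU attains it on every population. Softplus and GELU attain it generically from dimension two, and logistic and tanh neurons generically from dimension three. ReLU fails on an open set of populations, and Fourier features fail on all smooth ones. Without screening, all of these activations are universal.

Finally, we show that reaching a fair model can require exponentially large coefficients, and that submitting hypotheses with two neurons avoids this.

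Section II reviews related work, and Section III fixes notation. Section IV defines the fair span, Section V states the results, and Section VI gives examples. Section VII concludes. The proofs are in the Appendix.

## II. Related Work

### A. Fair Learning with Private Demographic Data

Zero covariance between a score and a binary demographic feature means that the groups have equal mean scores. This criterion is used in [1], [3], [4], and it is what we mean by fair. Alternatives to the protocol of [1] use encryption [5] or differential privacy [6], and an inference attack on the protocol appears in [7]. Tan et al. [8] construct a fair subspace of a kernel space from the demographic data. These works do not study the expressive power of individually screened hypotheses.

### B. Approximation by Restricted Ridge Functions

Neurons with a continuous activation have dense span exactly when the activation is not a polynomial [9]. Ridge functions with directions in a prescribed set have dense span exactly when no nonzero homogeneous polynomial vanishes on that set [10]. The dual statement is a sharp Cramér–Wold theorem [11].

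Those results allow every profile in each admissible direction. A fairness test instead imposes a condition on the profile, and the condition changes with the direction.

### C. Recovery from Zero Sets

By duality, our question asks whether a signed measure is determined, up to scale, by the neurons whose integrals vanish. The closest earlier work is that of Allen and Kon [12] on the Marr conjecture. They recover a function from the zeros of its wavelet transform, assuming a sign-change condition on the derivatives of the wavelet.

We use their argument, one direction at a time, in Theorem 5. It leaves an unknown scalar in every direction, and Theorem 3 determines when these scalars must agree. Their condition fails for monotone activations, so Theorem 7 needs a different argument that couples the directions.

The obstruction for Fourier features is the familiar ambiguity in recovery from Fourier phase [13]. The pairing in Theorem 9(a) is the idea behind Dubins's theorem on hyperplane sections of convex sets [14].

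## III. Notations

An individual has features $x\in K$ and a demographic feature $s\in\{0,1\}$. The set $K\subset\mathbb R^p$ is compact and convex, with nonempty interior. A *population* is a law of $(x,s)$ in which both groups occur. It may be the empirical law of a training sample.

Let $\mu_0,\mu_1$ be the laws of $x$ in the two groups, and assume that $\nu=\mu_1-\mu_0$ is nonzero. Writing $\nu(f)=\int f\,d\nu$, we have
$$\operatorname{cov}(f(x),s)=\Pr(s=0)\Pr(s=1)\,\nu(f).$$
The space of *fair* models is $\mathcal F=\{f\in C(K):\nu(f)=0\}$, with the uniform norm. The population is *smooth* if $\nu$ has a $C^\infty$ density on $\mathbb R^p$.

The difference of the group means is $\delta=\int x\,d\nu$, and $\Pi$ is the orthogonal projection onto $\delta^\perp$. A *form* is a homogeneous polynomial, real unless stated otherwise. The *moment forms* of $\nu$ are
$$P_j(w)=\int (w\cdot x)^j\,d\nu(x),\qquad j\ge0 .$$
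For another finite signed measure $\eta$ on $K$, we write $Q_j$ for its moment forms and $\eta_w$ for its image under $x\mapsto w\cdot x$. By the Weierstrass theorem, the moment forms determine the measure.

## IV. The Fair Span of the Distributed Framework

Let $\mathcal H=\{h_\theta\}$, where $\theta\mapsto h_\theta$ is continuous from a Euclidean space to $C(K)$.

**Algorithm 1 (from [1]).**

1. The center draws $m$ hypotheses with independent Gaussian parameters and sends their predictions to the third party.
2. The third party accepts each $h$ with $|\operatorname{cov}(h(x),s)|\le\rho$.
3. The center fits a model $\sum_t\alpha_th_t$ using the accepted hypotheses.

For any class $\mathcal H\subset C(K)$, define its *fair span* and its *defect* by
$$S(\mathcal H)=\overline{\operatorname{span}}\,(\mathcal H\cap\mathcal F),\qquad \operatorname{def}(\mathcal H)=\dim\big(\mathcal F/S(\mathcal H)\big).$$
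We call $\mathcal H$ *complete* if its defect is zero.

The center can certify that its model has covariance at most $\rho\|\alpha\|_1$ in absolute value. This certificate shrinks in proportion to $\rho$ when the coefficients stay bounded. The fair span is exactly what the center can reach in that regime.

**Lemma 1.** *A function $f\in C(K)$ lies in $S(\mathcal H)$ if and only if, for every $\varepsilon>0$, there is a $B$ with the following property. For every $\rho>0$, with probability tending to one as $m\to\infty$, the accepted hypotheses with $\|\theta\|\le B$ have a combination with $\|\alpha\|_1\le B$ within $\varepsilon$ of $f$.*

We study the neurons $\mathcal H_\sigma=\{\sigma(w\cdot x+b)\}$. With $\Lambda(z)=1/(1+e^{-z})$ the logistic function and $\Phi$ the normal distribution function, the main activations are $\Lambda$, tanh, cosine, and
$$\text{SiLU}=z\Lambda(z),\quad \text{GELU}=z\Phi(z),\quad \text{softplus}=\log(1+e^z),\quad \text{ReLU}=z_+ .$$
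Each $\mathcal H_\sigma$ is contained in the class of ridge functions
$$\mathcal R=\{\varphi(w\cdot x):w\in\mathbb R^p,\ \varphi\in C(\mathbb R)\}.$$

## V. Theoretical Analysis

### A. Preliminaries

An *annihilator* of $\mathcal H$ is a finite signed measure on $K$ that vanishes on every fair hypothesis. Multiples of $\nu$ always qualify. The Riesz and Hahn–Banach theorems give the following.

**Lemma 2.** *The annihilators of $\mathcal H$ form a space of dimension $\operatorname{def}(\mathcal H)+1$.*

Let $D$ be the greatest common divisor of the forms $P_j$, and write $P_j=DR_j$. Define
$$Z=\{w\in\mathbb R^p: D(w)=0,\ R_j(w)\neq0\text{ for some }j\}.$$
Let $\mathcal L$ be the space of forms of degree $\deg D$ that vanish on $Z$. It is finite-dimensional and contains $D$.

### B. Theoretical Properties of Ridge Hypotheses

Our first result describes the most that any activation can achieve.

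**Theorem 3.**

*(a) For every population, $\operatorname{def}(\mathcal R)\le\dim\mathcal L-1$. Equality holds for smooth populations.*

*(b) If no nonconstant nonnegative polynomial divides all the $P_j$, then $\mathcal R$ is complete.*

*(c) If such a polynomial exists and the population is smooth, then $\operatorname{def}(\mathcal R)\ge p-1$.*

For smooth populations with $p\ge2$, the condition in (b) is therefore necessary and sufficient. Two common situations require no computation.

**Corollary 4.** *$\mathcal R$ is complete if $\delta\ne0$, and also if $\nu$ has an atom.*

### C. Theoretical Properties of Neurons

A neuron has only two parameters in each direction, and fairness uses up one of them. The remaining one can still replace an arbitrary profile. We say that a function *changes sign at* a point if it takes both signs in every neighborhood of that point.

**Theorem 5.** *Let $\sigma$ be $C^\infty$. Suppose that for all distinct $r,j\ge1$, the derivative $\sigma^{(r)}$ changes sign at some point where $\sigma^{(j)}\ne0$. Then $S(\mathcal H_\sigma)=S(\mathcal R)$ for every population. SiLU satisfies this hypothesis.*

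Hence Theorem 3 and Corollary 4 hold verbatim for SiLU neurons. On a training sample this has a concrete meaning.

**Corollary 6.** *For every sample of $n$ distinct feature vectors containing both groups, there are $n-1$ fair SiLU neurons whose predictions form a basis of all fair prediction vectors.*

These predictions determine the centered demographic vector up to scale, and hence the partition into groups. So a fair span that is fully expressive on the sample also discloses the partition.

The hypothesis of Theorem 5 excludes every monotone activation. Our next result shows that several of them are nevertheless complete on typical populations.

**Theorem 7.** *Suppose $\delta\ne0$.*

*(a) Softplus neurons and GELU neurons are each complete if $\Pi x$ is not independent of $s$.*

*(b) Logistic neurons and tanh neurons are each complete if*
$$P_1(w)=P_2(w)=0\neq P_3(w)\quad\text{for some }w\in\mathbb C^p. \tag{1}$$

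*Both statements remain true under the restriction $\|w\|<R$, for any $R>0$. For softplus and sufficiently small $R$, the condition in (a) is also necessary.*

The condition in (a) holds whenever the group covariance matrices differ as quadratic forms on $\delta^\perp$. For $p\ge3$, condition (1) holds unless the resultant of $P_1,P_2,P_3$, restricted to the first three coordinates, vanishes. This is a single nontrivial polynomial equation in the moments of order at most three.

The mechanism is that fair neurons with small weights lie close to $\delta^\perp$. They are tilted out of it by an amount that depends on the bias $b$. Varying $b$ separates the powers of the tilt and recovers the missing direction.

Next we give three ways to lose infinitely many dimensions. Call group 1 *more dispersed* if some interior point $x^\circ$ of $K$ satisfies
$$\nu\big((w\cdot(x-x^\circ))_+\big)>0\quad\text{for all unit }w. \tag{2}$$
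This condition is open in total variation.

**Proposition 8.** *The defect of $\mathcal H_\sigma$ is infinite in each of the following cases.*

*(a) $\sigma$ is ReLU and (2) holds.*

*(b) The population is smooth and $\sigma^{(l+1)}=c\sigma'$ for some $l\ge1$ and $c\in\mathbb R$. This includes the cosine.*

*(c) $\sigma$ is continuous and strictly increasing, and every linear score $w\cdot x$ is positively or negatively quadrant dependent with $s$.*

In (c), quadrant dependence means that $a\mapsto\nu\{w\cdot x>a\}$ never takes both signs. Hu et al. assume it of the learned model to bound statistical parity [1, Theorem 4]. If it holds for every linear score, logistic hypotheses lose the entire direction $\delta$.

### D. Theoretical Properties of the Coefficients

Define the *cost* of a combination $\sum_t\alpha_t\sigma(w_t\cdot x+b_t)$ as $\sum_t|\alpha_t|(1+\|w_t\|+|b_t|)$. A *pair* is a combination of at most two neurons, submitted to the third party as one hypothesis.

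**Theorem 9.**

*(a) Every fair finite combination of neurons is a sum of fair pairs with the same total cost. Consequently, pairs are complete for every population and every continuous nonpolynomial activation.*

*(b) Let $\sigma$ be SiLU, and suppose that $\delta\ne0$ and (2) holds. Some Lipschitz $f\in\mathcal F$ can be approximated arbitrarily well by sums of fair pairs of bounded total cost. Approximating the same $f$ within $\varepsilon$ by fair single neurons costs at least $e^{c/\varepsilon}$ for all small $\varepsilon$, where $c>0$ does not depend on $\varepsilon$.*

Pairs therefore help even when single neurons are complete, and they require no change at the third party.

## VI. Examples

We illustrate the results with exact computations rather than experiments.

### A. A Fair Label That Screening Erases

Let $x$ be uniform in the unit ball of $\mathbb R^p$, $p\ge2$, and let $\Pr(s=1\mid x)=\|x\|^2$. The label $y=x_1x_2$ is a fair model, and its sign is independent of $s$.

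The function $u=(1-\|x\|^2)^2$ and its gradient vanish on the boundary. Also
$$\partial_1\partial_2u=8x_1x_2,\qquad \Delta u=4(p+2)\big(\|x\|^2-\mathbb Es\big).$$
For a smooth ridge function $h=\varphi(w\cdot x)$ with $\|w\|=1$, integration by parts gives $\mathbb E[h\,\partial_1\partial_2u]=w_1w_2\,\mathbb E[h\,\Delta u]$. Therefore
$$\mathbb E[h(x)\,y]=\tfrac{p+2}{2}\,w_1w_2\operatorname{cov}(h(x),s).$$
By approximation this holds for every continuous profile. Every fair ridge function is thus orthogonal to $y$, and the least-squares fit in the fair span is zero, whatever the activation. Yet $y=\frac14(x_1+x_2)^2-\frac14(x_1-x_2)^2$ is a difference of two ridge functions.

More generally, consider a smooth population with two rotation-invariant groups of different variances. Then $D=\|w\|^2$, and $\mathcal L$ consists of all quadratic forms. The ridge and SiLU defects are exactly $p(p+1)/2-1$.

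### B. ReLU Versus Its Smoothings

Let $p\ge2$, and let groups 0 and 1 be uniform on balls of radii 1 and 2 whose centers differ slightly. Then $\delta\ne0$, condition (2) holds, and $\Pi x$ depends on $s$. On this population SiLU, GELU and softplus have defect zero, while ReLU has infinite defect.

## VII. Conclusion

We asked whether fair hypotheses span all fair models. For ridge functions and SiLU neurons, the defect is always finite, and on smooth populations an explicit algebraic formula gives it exactly. Other common activations range from generically complete to infinitely defective. Screening pairs always restores completeness for nonpolynomial activations.

We have not classified all activations, nor settled the logistic case on every population where (1) fails. We also give no upper bound to match Theorem 9(b).

## Appendix

### A. Proof of Lemma 1

If $f\in S(\mathcal H)$, approximate it within $\varepsilon/2$ by a finite combination of fair hypotheses $h_{\theta_t}$. Take $B$ larger than $\|\alpha\|_1$ and all $\|\theta_t\|$. Given $\rho$, all parameters sufficiently close to $\theta_t$ are accepted, and substituting them changes the model by at most $\varepsilon/2$. Each of these neighborhoods is sampled with probability tending to one.

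Conversely, fix $\varepsilon$ and its $B$. By compactness, for small $\rho$ every acceptable $h_\theta$ with $\|\theta\|\le B$ is within $\varepsilon/B$ of a fair hypothesis. So $f$ is within $2\varepsilon$ of $S(\mathcal H)$. ∎

### B. Proof of Theorem 3

A linear functional that vanishes on the kernel of another is a multiple of it. Hence $\eta$ is an annihilator of $\mathcal R$ if and only if, for every real $w$, there is a scalar $\lambda(w)$ with $\eta_w=\lambda(w)\nu_w$. Equivalently,
$$Q_j(w)=\lambda(w)P_j(w)\quad\text{for all }j. \tag{3}$$

*Upper bound in (a).* Equation (3) gives the polynomial identities $Q_iR_j=Q_jR_i$. Choose $i$ with $R_i\ne0$, and write $Q_i/R_i$ in lowest terms. Its denominator divides every $R_j$, so it is constant. Thus
$$Q_j=LR_j\quad\text{for all }j, \tag{4}$$
where $L$ is zero or a form of degree $\deg D$. At $w\in Z$ all $P_j$ vanish. By (3) so do all $Q_j$, and then $L(w)=0$. The map $\eta\mapsto L$ is therefore a linear injection into $\mathcal L$, and Lemma 2 gives the bound.

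*Equality in (a).* Let $L\in\mathcal L$. A measure satisfying (4) also satisfies (3): take $\lambda=L/D$ where $D\ne0$, and $\lambda=0$ elsewhere. It remains to construct such a measure.

By the Paley–Wiener–Schwartz theorem [15, Theorem 7.3.1], an entire function $M$ is the Laplace transform of a smooth function supported in $K$ exactly when, for every $N$,
$$|M(w)|\le C_N(1+\|w\|)^{-N}\exp\Big(\max_{x\in K}x\cdot\operatorname{Re}w\Big). \tag{5}$$
In particular, $M=\sum_jP_j/j!$ satisfies (5).

Fix a real $e$ with $D(e)\neq0$. Every entire $U$ satisfies Malgrange's inequality
$$|D(e)U(w)|\le\max_{|z|=1}|(DU)(w+ze)|. \tag{6}$$
To see this, apply the maximum principle to $z\mapsto U(w+ze)\,z^{\deg D}\,\overline{D(w+e/\bar z)}$.

Applied to each $R_j$, (6) shows that $U=\sum_jR_j/j!$ converges to an entire function with $DU=M$. Applied to this $U$, it shows that $U$, and hence $LU$, satisfies (5). So $LU$ is the Laplace transform of a smooth density supported in $K$. Comparing homogeneous terms gives (4). The density is real because its moments are real.

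*Part (b).* The hypothesis implies that $D$ is squarefree and that each of its irreducible real factors $q$ takes both signs. Such a $q$ divides every real polynomial that vanishes on its real zeros [16, Theorem 4.5.1].

Let $L\in\mathcal L$, and choose $j$ with $q\nmid R_j$. The product $LR_j$ vanishes at every real zero of $D$, so $q\mid L$. Hence $D\mid L$, and $\mathcal L=\mathbb RD$.

*Part (c).* Let $q\ge0$ be a nonconstant factor of $D$. It is a form, and its gradient vanishes at its real zeros. Choose $i$ with $\partial_iq\not\equiv0$. The $p$ forms $w_l\,(\partial_iq)\,D/q$, for $1\le l\le p$, are independent. They have degree $\deg D$ and vanish at all real zeros of $D$. So $\dim\mathcal L\ge p$. ∎

### C. Proof of Corollary 4

If $\delta\ne0$, then $D$ divides the nonzero linear form $P_1$, and Theorem 3(b) applies.

Now suppose $\nu\{a\}\ne0$, and let $\eta$ be an annihilator. By Fubini's theorem, for almost every $w$ the set $\{x\ne a:w\cdot x=w\cdot a\}$ is null for $|\nu|+|\eta|$. For these $w$, comparing the atoms of $\eta_w$ and $\nu_w$ at $w\cdot a$ gives $\lambda(w)=\eta\{a\}/\nu\{a\}$. By (3), $\eta$ is this multiple of $\nu$. ∎

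### D. Proof of Theorem 5

*The general statement.* We follow the argument of [12]. Let $\eta$ be an annihilator of $\mathcal H_\sigma$. Constant neurons are fair, so $Q_0=0$. It suffices to prove $\eta_w\in\mathbb R\nu_w$ for each fixed $w$.

If $j$ is the first index with $Q_j(w)\ne0$, Taylor's theorem gives
$$\tau^{-j}\,\eta\big(\sigma(\tau w\cdot x+b)\big)\longrightarrow Q_j(w)\,\sigma^{(j)}(b)/j! \tag{7}$$
as $\tau\to0$, locally uniformly in $b$. The analogous limit holds for $\nu$.

If $\nu_w=0$, all these neurons are fair. No derivative of $\sigma$ vanishes identically, so (7) forces $\eta_w=0$.

Otherwise let $r$ be the first index with $P_r(w)\ne0$. Subtract a multiple of $\nu$ from $\eta$ so that $Q_r(w)=0$. If $\eta_w$ is still nonzero, its first nonzero moment has order $j\neq r$. Choose $b_*$ where $\sigma^{(r)}$ changes sign and $\sigma^{(j)}\ne0$. The limit for $\nu$ and the intermediate value theorem give fair neurons $\sigma(\tau_lw\cdot x+b_l)$ with $\tau_l\downarrow0$ and $b_l\to b_*$. Along them, (7) gives $Q_j(w)\sigma^{(j)}(b_*)=0$, a contradiction.

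*SiLU.* Write $\Lambda^{(j)}=E_j(\Lambda)$, where $E_0(z)=z$ and $E_{j+1}=z(1-z)E_j'$. Each $E_j$ is an integer polynomial of degree $j+1$ with $E_j=z+O(z^2)$. By induction and Rolle's theorem, its roots are simple and lie in $[0,1]$. So consecutive $E_j$ have no common root in $(0,1)$. We have
$$\sigma^{(j)}(b)=bE_j(\Lambda(b))+jE_{j-1}(\Lambda(b)). \tag{8}$$

First, two distinct derivatives of positive order have no common real zero $b\ne0$. At such a zero, $\Lambda(b)$ would be a root of the nonzero integer polynomial
$$rE_{r-1}E_j-jE_{j-1}E_r=(r-j)z^2+O(z^3).$$
Then $e^b$ would be algebraic, so $b$ would be transcendental by the Hermite–Lindemann theorem. Equation (8) would then force $E_r$ and $E_{r-1}$ to vanish together at $\Lambda(b)$, which is impossible. (Transcendence also separates zeros in an example of [12].)

Second, every $\sigma^{(r)}$ with $r\ge1$ changes sign at a nonzero point. By (8), $\sigma^{(r)}(b)\sim be^b$ as $b\to-\infty$. Since $\sigma'(0)=1/2$, this settles $r=1$.

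The identity $\sigma(b)-\sigma(-b)=b$ shows that $\sigma''$ is even. As $\sigma''(0)=1/2$, it has at least two sign changes, and all derivatives of order at least two vanish at $\pm\infty$. By the mean value theorem, each further derivative has at least two sign changes. One of them is nonzero. ∎

### E. Proof of Corollary 6

Here $\nu$ has atoms, so SiLU is complete by Corollary 4 and Theorem 5. Restriction to the sample maps $\mathcal F$ onto the $(n-1)$-dimensional space of fair prediction vectors. The fair neurons span a dense subspace of this image, hence all of it. ∎

### F. Proof of Theorem 7

We need one arithmetic fact.

**Lemma 10.** *Let $\Lambda'(b_0)=1/6$. For $j\ge1$, $\Lambda^{(j)}(b_0)=0$ if and only if $j=3$.*

*Proof.* Put $u=\Lambda'$, so that $u'=(1-2\Lambda)u$ and $(1-2\Lambda)^2=1-4u$. The functions $U_i=(-1)^{i-1}(2i-1)!\,u^i$ satisfy $U_i''=i^2U_i+U_{i+1}$. Hence
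$$\Lambda^{(2l-1)}=\sum_{i=1}^lT_{l,i}U_i,\qquad \Lambda^{(2l)}=(1-2\Lambda)\sum_{i=1}^l i\,T_{l,i}U_i,$$
where $T_{1,1}=1$ and $T_{l+1,i}=i^2T_{l,i}+T_{l,i-1}$, with zeros outside $1\le i\le l$.

The numbers $c_i=6U_i(b_0)$ satisfy $c_{i+1}=-i(2i+1)c_i/3$. They begin
$$1,\ -1,\ 10/3,\ -70/3,\ 280.$$
Modulo 4 in the ring $\mathbb Z[1/3]$, they are therefore $1,-1,2,2,0,0,\dots$.

Since $T_{l,1}=1$, we have $\sum_i iT_{l,i}c_i\equiv1\pmod2$. Also $1-2\Lambda(b_0)\ne0$, so no even derivative vanishes.

The sum $\sum_iT_{l,i}c_i$ equals 1 for $l=1$ and 0 for $l=2$. The recurrence gives $T_{l,2}\equiv1\pmod4$ for $l\ge2$. For $l\ge3$ it follows that
$$T_{l,3}+T_{l,4}=T_{l-1,2}+10T_{l-1,3}+16T_{l-1,4}$$
is odd. So the sum is $2$ modulo 4, and is nonzero. ∎

We now prove the theorem. Since $\tanh z=2\Lambda(2z)-1$, the tanh case follows from the logistic case.

Rotate coordinates and rescale $\nu$ so that $w=(t,v)$ and $P_1(w)=t$. Put $\bar P_j(v)=P_j(0,v)$. In case (a), some $\bar P_j$ is nonzero, and we let $r\ge2$ be the first such index. In case (b), let $r=3$.

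Let $\eta$ vanish on all fair neurons with $\|w\|<R$. Then $Q_0=0$. Write
$$Q_j(t,v)=\sum_{i=0}^jt^iQ_{j,i}(v),$$
where $Q_{j,i}$ is a form of degree $j-i$. Subtract a multiple of $\nu$ so that $Q_{1,1}=0$. We assume $\eta\ne0$ and derive a contradiction.

*Step 1: the fair neurons near $w=0$.* Fix $b$ with $\sigma'(b)\ne0$, and put $a_j(b)=\sigma^{(j)}(b)/(j!\,\sigma'(b))$. As $\sigma$ is analytic, a neuron with small $w$ is fair exactly when
$$t+\sum_{j\ge2}a_j(b)P_j(t,v)=0. \tag{9}$$
The implicit function theorem gives an analytic solution $t=\phi_b(v)=O(\|v\|^2)$. Since $\eta$ vanishes on these neurons,
$$\sum_{j,i}a_j(b)\,\phi_b(v)^i\,Q_{j,i}(v)=0. \tag{10}$$
This holds for small real $v$, and hence as an identity in $\mathbb C[[v]]$. Its linear part gives $Q_{1,0}=0$. So only indices $j\ge2$ occur.

*Step 2: choosing a complex line.* We find $v_0\in\mathbb C^{p-1}$, independent of $b$, such that
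$$\bar P_j(v_0)=0\ \ (j<r),\qquad \bar P_r(v_0)\ne0,\qquad \tilde Q_{j,i}(v_0)\ne0\ \text{ for some }j,i. \tag{11}$$
Here the $\tilde Q_{j,i}$ are the $Q_{j,i}$ divided by one common complex form, of degree $d\ge0$.

In case (a), and in case (b) when $\bar P_2\equiv0$, take $\tilde Q_{j,i}=Q_{j,i}$ and a generic $v_0$.

Otherwise, (1) gives an irreducible factor $q\in\mathbb C[v]$ of $\bar P_2$ that does not divide $\bar P_3$. Divide all $Q_{j,i}$ by the largest power of $q$ common to them. Some quotient $\tilde Q_{j,i}$ is not divisible by $q$, so $q\nmid\bar P_3\tilde Q_{j,i}$. The Nullstellensatz gives a zero $v_0$ of $q$ satisfying (11).

Since $\mathbb C[[v]]$ is an integral domain, (10) also holds with $\tilde Q$ in place of $Q$.

*Step 3: the leading coefficient.* On the line $v=\tau v_0$, equation (9) becomes
$$t\big(1+O(|t|+|\tau|)\big)+a_r(b)\bar P_r(v_0)\tau^r+O(\tau^{r+1})=0.$$
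Hence $\phi_b(\tau v_0)=-a_r(b)\bar P_r(v_0)\tau^r+O(\tau^{r+1})$. The $(j,i)$ term of the divided identity thus has order at least $j+(r-1)i-d$ in $\tau$.

Let $N$ be the least value of $j+(r-1)i$ with $\tilde Q_{j,i}(v_0)\ne0$. The coefficient of $\tau^{N-d}$ gives
$$\sum_{i\ge0:\ N-(r-1)i\ge2}\gamma_i\;a_{N-(r-1)i}(b)\;a_r(b)^i=0. \tag{12}$$
The constants $\gamma_i$ are not all zero and do not depend on $b$. So (12) holds for every $b$ with $\sigma'(b)\ne0$.

*Step 4: softplus and GELU.* As $b\to\infty$, we have $\sigma'(b)\to1$ and
$$\log|\sigma^{(j)}(b)|\sim-\ell(b)\qquad\text{for each }j\ge2.$$
For softplus, $\ell(b)=b$, because $\sigma(b)=b+\log(1+e^{-b})$. For GELU, $\ell(b)=b^2/2$, because $\sigma^{(j)}$ is a nonzero polynomial times $e^{-b^2/2}$.

The $i$th function in (12) therefore has size $e^{-(i+1+o(1))\ell(b)}$. The first term with $\gamma_i\ne0$ dominates the others, a contradiction.

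*Step 5: logistic.* Now $r=3$. By Lemma 10, $a_3$ has a simple zero at $b_0$, and no other $a_j$ vanishes there. So $a_{N-2i}a_3^i$ vanishes at $b_0$ to order exactly $i$, unless $N-2i=3$, when the order is $i+1$. In that exceptional case $i$ is the largest index in (12). The orders are thus distinct, so the functions are linearly independent, again a contradiction.

*Necessity for softplus.* Suppose $\Pi x$ is independent of $s$. Then $F(t,v,b)=\nu(\sigma(w\cdot x+b))$ vanishes at $t=0$. Since $\log\sigma'$ is 1-Lipschitz,
$$\partial_tF=\int x_1\,\sigma'(w\cdot x+b)\,d\nu=\sigma'(b)\big(1+O(\|w\|)\big)$$
uniformly in $b$. For small $R$, every fair neuron with $\|w\|<R$ therefore has $t=0$. Its span contains only functions of $\Pi x$, which have infinite codimension in $C(K)$. ∎

### G. Proof of Proposition 8

(a) By (2) and compactness, there are $c_0,\varepsilon_0>0$ such that the ball of radius $\varepsilon_0$ about $x^\circ$ lies in $K$ and
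$$|w\cdot x^\circ+b|\le\varepsilon_0\|w\|\ \Longrightarrow\ \nu\big((w\cdot x+b)_+\big)\ge c_0\|w\|. \tag{13}$$
So no fair ReLU neuron has a kink in this ball. Every model in the fair span is affine there, and such functions have infinite codimension.

(b) We have $\sigma^{(l)}=c\sigma+c'$. If $h$ is a fair neuron, then each $\partial_1^{il}h$ is a combination of $h$ and $1$, and so is fair. Integration by parts shows that every $\partial_1^{il}\nu$, $i\ge0$, is an annihilator. Their Laplace transforms $\pm w_1^{il}M(w)$ are linearly independent.

(c) Let $T_w(a)=\nu\{w\cdot x>a\}$. This function is right-continuous, compactly supported and of one sign. Moreover,
$$w\cdot\delta=\int T_w(a)\,da,\qquad \nu(\sigma(w\cdot x+b))=\int T_w(a)\,d\sigma(a+b).$$
Each integral vanishes exactly when $T_w\equiv0$. As $\nu\ne0$, it follows that $\delta\ne0$. It also follows that all fair neurons have $w\perp\delta$, so they are functions of $\Pi x$. ∎

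### H. Proof of Theorem 9

(a) Let $f=\sum_if_i$ be fair, where each $f_i$ is a multiple of a neuron. Put $c_i=\nu(f_i)$ and $C=\sum_{c_i>0}c_i=\sum_{c_j<0}|c_j|$. Then
$$f=\sum_{c_i=0}f_i+\sum_{c_i>0>c_j}\frac{|c_j|f_i+c_if_j}{C},$$
where the second sum is empty if $C=0$. Each summand is a fair pair, and the total cost is unchanged.

By [9], any member of $\mathcal F$ is a uniform limit of finite combinations of neurons. Subtracting vanishing multiples of one fixed unfair neuron makes these combinations fair. This proves completeness.

(b) Put $z=x_1-x_1^\circ$ and $f=|z|-\kappa\,\delta\cdot x$, with $\kappa$ chosen so that $f$ is fair. This is possible because $\nu(\delta\cdot x)=\|\delta\|^2>0$.

*Upper bound.* SiLU satisfies $|\sigma(t)-t_+|\le1$ on $\mathbb R$. Hence $[\sigma(\lambda z)+\sigma(-\lambda z)]/\lambda$ is within $2/\lambda$ of $|z|$, and its cost is bounded for $\lambda\ge1$. Make it fair by subtracting a multiple of $\delta\cdot x=\sigma(\delta\cdot x)-\sigma(-\delta\cdot x)$. The multiplier tends to $\kappa$ as $\lambda\to\infty$. Now apply (a).

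*Lower bound.* A fair SiLU neuron has $|\nu((w\cdot x+b)_+)|\le2$. By (13), either $\|w\|\le2/c_0$ or $|w\cdot x^\circ+b|>\varepsilon_0\|w\|$.

Let $a=\min(c_0,\varepsilon_0)/4$. For complex $|\tau|\le2a$, put $\zeta=w\cdot x^\circ+b+\tau w_1$. In both cases,
$$|\operatorname{Im}\zeta|\le\max(1,|\operatorname{Re}\zeta|).$$
In this region $|1+e^{-\zeta}|\ge1/2$. Indeed, either $|\operatorname{Im}\zeta|\le1$, so that $\operatorname{Re}e^{-\zeta}>0$, or else $|\operatorname{Re}\zeta|>1$. Thus $\sigma$ is holomorphic there, with $|\sigma(\zeta)|\le2|\zeta|$.

Take a combination of fair neurons of cost $B$, and restrict it to the line $x^\circ+\tau e_1$. It extends holomorphically to $|\tau|\le2a$, where it is bounded by $C_1B$ for a constant $C_1$. By Cauchy's estimates, its Taylor polynomial of degree $N$ approximates it within $C_1B2^{-N}$ on $[-a,a]$.

On this segment, $f$ is $|\tau|$ plus an affine function. By Bernstein's theorem [17], its distance from the polynomials of degree $N\ge1$ is at least $c_1/N$ for some $c_1>0$. An approximation within $\varepsilon$ must therefore satisfy
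$$\varepsilon+C_1B2^{-N}\ge c_1/N.$$
Taking $N=\lfloor c_1/(2\varepsilon)\rfloor$ gives $B\ge\varepsilon2^N/C_1\ge e^{c/\varepsilon}$ for small $\varepsilon$. ∎
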